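\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pf}{\noindent{\it Proof.} }

\title{On Dubins Paths to a Circle or a Sphere in Spaces of Constant Curvature, with Any Arrival Angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen proved that a shortest planar Dubins path ending tangentially on a circle belongs to one of 12 types. We solve the problem in Euclidean, spherical and hyperbolic space of any dimension $n\ge2$, for any minimum turning radius $\rho$, any target sphere, and any prescribed angle between the final velocity and the normal of the target. As in Chen's problem, the sense of rotation about the target is free. The shortest path is shown to be unique up to symmetry. It is selected, without comparing lengths, from at most four candidates, each of which is determined by at most one scalar equation. For tangential arrival on the unit 2-sphere, the 12 types suffice for all targets if and only if $\rho\le\pi/3$. For $\rho>\pi/3$ a shortest path has at most $2+\lceil\rho/(\pi-2\rho)\rceil$ pieces, and this bound is attained.
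\end{abstract}

\section{Introduction}

A fixed-wing aircraft in cruise is often modelled as a point that moves forward at constant speed and cannot turn more tightly than a circle of radius $\rho$. Its minimum-time paths are then shortest paths of bounded curvature. Dubins \cite{Dubins} showed that in the plane the shortest path between two configurations is of type CSC or CCC or a substring thereof, where C is an arc of radius $\rho$ and S is a straight segment. A proof by optimal control is given in \cite{BCL}.

Less is known away from the plane. In $\mathbb R^3$, helicoidal arcs appear \cite{Sussmann}. Surfaces of constant curvature were studied by Monroy-P\'erez \cite{Monroy}. On the unit sphere, with $\rho$ measured along the surface, sufficient families are known for $\rho\le\pi/6$ \cite{Darbha} and more generally for $\rho\le\pi/3$ \cite{Kumar25}. The problem with a point as target is treated in \cite{Kumar24}, again for $\rho\le\pi/3$.

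In loitering and surveillance missions the target is a circle. Planar circles of radius $\rho$ were considered in \cite{Balluchi,Maillot,Manyam}, and paths via a circle in \cite{Jha}. The work closest to ours is that of Chen \cite{Chen}, who allowed a planar circle of any radius, with tangential arrival in either sense. He restricted the shortest path to the 12 types in
\[
\mathcal F=\{CCC,\ CSC,\ SC,\ CC,\ C\},
\]
found the CCC paths from a quartic equation, and obtained the solution by comparing lengths. On the sphere, reaching a great circle tangentially is equivalent to a control problem for a two-level quantum system that was analyzed by Boscain and Chitour \cite{BC} and by Boscain and Mason \cite{BM}. Their results already show that many arcs may be needed. They also cover a prescribed sense of arrival, which we do not treat in general.

In this paper, Chen's theorem is extended to target spheres in $\mathbb R^n$, $\mathbb S^n$ and $\mathbb H^n$, with any turning radius and any arrival angle, and the sufficient family is replaced by the shortest path itself. We first use the rotational symmetry to pass to a two-dimensional system, as is done in the plane in \cite{Balluchi,Maillot} and on the sphere in \cite{BC}. We then cut a path into legs on which the distance to the center of the target is monotone. The main step is to prove that a shortest path has as few legs as possible. A discrete maximum principle then shows that it is unique up to symmetry, and that it is the largest, in a natural order, of at most four candidates (Theorem \ref{TH:main}). Solving for the candidates gives sharp bounds on the number of pieces (Theorem \ref{TH:count}). In particular, for tangential arrival $\mathcal F$ remains sufficient in $\mathbb R^n$ and $\mathbb H^n$, and it is sufficient for all targets in $\mathbb S^n$ exactly when $\rho\le\pi/3$.

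\section{Problem formulation}

\subsection{Optimal control problem}

Let $M$ be $\mathbb R^n$, $\mathbb S^n$ or $\mathbb H^n$, $n\ge2$, of curvature $K=0$, $1$ or $-1$. Accordingly, let $(\sn s,\cs s)$ be $(s,1)$, $(\sin s,\cos s)$ or $(\sinh s,\cosh s)$, and put $h(s)=\int_0^s\sn$. Then $\cs=1-Kh$ and $\sn^2=2h-Kh^2$.

The minimum turning radius is a geodesic radius $\rho>0$, with $\rho<\pi/2$ if $K=1$. Put
\[
\kappa=\cs\rho/\sn\rho,\qquad \omega=1/\sn\rho=\sqrt{K+\kappa^2}.
\]
A \emph{path} is a unit-speed $C^{1,1}$ curve whose velocity $T$ satisfies $|\nabla_TT|\le\kappa$ almost everywhere. We write C for an arc of a circle of radius $\rho$ and S for a geodesic segment. An arc of angle $\psi$ has length $\psi/\omega$.

The target is the sphere with center $O$ and radius $r>0$, with $r<\pi$ if $K=1$.

\begin{problem}[OCP]
Given an initial position and velocity and an angle $\chi\in[0,\pi]$, find a shortest path that ends on the target with its velocity at the angle $\chi$ to the outward normal.
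\end{problem}

The path may cross the target before it ends. The problem of \cite{Chen} is the case $K=0$, $n=2$, $\chi=\pi/2$.

Let $s$ be the distance to $O$. The function $A=h(s)$ is smooth on $M$, and its Hessian is $1-KA$ times the metric. Put
\[
q=\langle\nabla A,T\rangle,\qquad W=\nabla A-qT,\qquad m=|W|.
\]
We call $p=(A,m,q)$ the \emph{state}. It satisfies
\begin{equation}\label{EQ:surface}
q^2=2A-KA^2-m^2 .
\end{equation}
The terminal condition says that the state equals $p_f=(h(r),\sn r\sin\chi,\sn r\cos\chi)$. By a \emph{trajectory} we mean a solution with $m\ge0$ of Eq.~(\ref{EQ:surface}) and
\begin{equation}\label{EQ:Sigma}
\dot A=q,\qquad \dot m=uq,\qquad \dot q=1-KA-um,\qquad |u|\le\kappa .
\end{equation}

\begin{lemma}\label{LE:reduce}
The state of any path follows a trajectory. Conversely, every trajectory from the initial state is followed by a path from the initial configuration that lies in a totally geodesic surface through $O$.
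\end{lemma}
\pf We have $\dot q=1-KA+\langle W,\nabla_TT\rangle$, and the component of $\nabla_TW$ normal to $T$ is $-q\nabla_TT$. Where $m>0$, Eq.~(\ref{EQ:Sigma}) therefore holds with
\begin{equation}\label{EQ:u}
u=-\langle W/m,\nabla_TT\rangle .
\end{equation}
Almost everywhere on $\{m=0\}$ we have $\dot m=0$, and it holds with $u=0$.

Conversely, take a totally geodesic surface containing $O$ and the initial configuration, oriented so that $O$ is not on the right. Let $N$ be the left normal of the path of signed curvature $u$ in this surface. Then $(A,-\langle\nabla A,N\rangle,q)$ solves Eq.~(\ref{EQ:Sigma}), so it is the given trajectory. $\square$

\medskip
It remains to find the fastest trajectory between two states $p_0\ne p_f$, which from now on are arbitrary. Such a trajectory is called \emph{optimal}. By the Arzel\`a--Ascoli theorem, one exists as soon as some trajectory joins $p_0$ to $p_f$. Note that reversing time and the sign of $q$ takes trajectories to trajectories.

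\subsection{Necessary conditions}

Pontryagin's maximum principle \cite{Pontryagin} is needed only for the following standard fact (cf.\ \cite{Monroy,BC,Kumar25}). We write L, R and S for pieces with $u=\kappa$, $-\kappa$ and $0$.

\begin{lemma}\label{LE:finite}
An optimal trajectory consists of finitely many pieces L, R and S, and $q$ has finitely many zeros on it.
\end{lemma}
\pf By Lemma \ref{LE:reduce}, its realization in a surface is a shortest path between its end configurations. Let $\lambda_1,\lambda_2,\varphi$ be the components of the costate along forward motion, lateral motion and rotation. The maximum principle gives
\[
\dot\lambda_1=u\lambda_2,\quad \dot\lambda_2=K\varphi-u\lambda_1,\quad \dot\varphi=-\lambda_2,\quad \lambda_1+u\varphi=\lambda_0\ge0,
\]
where $\lambda_0$ is constant and $u=\kappa\sgn\varphi$ when $\varphi\ne0$. Hence $\ddot\varphi=-\omega^2\varphi+\lambda_0u$, and $\dot\varphi^2+\omega^2\varphi^2-2\lambda_0\kappa|\varphi|$ is constant. If this constant is nonzero, all zeros of $\varphi$ are simple. If it is zero, then $\lambda_0>0$ because the costate is nonzero. In that case every excursion of $\varphi$ between two zeros lasts $2\pi/\omega$, and $u=0$ on intervals where $\varphi\equiv0$. So there are finitely many pieces.

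On each piece $q$ is analytic. If it vanished identically, the state would be constant and the piece could be deleted. $\square$

\section{Characterization of the shortest path}

Realize a state in a surface, as in Lemma \ref{LE:reduce}. Let $d_L\le d_R$ be the distances from $O$ to the centers of the left and right turning circles. By the law of cosines,
\begin{equation}\label{EQ:d}
h(d_L)=h(\rho)+(\kappa A-m)\sn\rho,\qquad h(d_R)=h(\rho)+(\kappa A+m)\sn\rho .
\end{equation}
These distances and the sign of $q$ determine the state. We use the coordinates
\[
e_L=d_L,\qquad e_R=D-d_R,\qquad\text{and put}\quad\delta=D-2\rho .
\]
Here $D=\pi$ if $K=1$. If $K\le0$, then $D$ serves only to unify the notation. It is any number so large that $e_L<\delta$ and $e_R>\rho$ at $p_0$, at $p_f$ and on all optimal trajectories.

The two centers are $2\rho$ apart, and $q=0$ exactly when they lie on a geodesic through $O$. By the triangle inequalities, the states fill the rectangle
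\begin{equation}\label{EQ:rect}
|e_L-e_R|\le\delta\le e_L+e_R\le D,
\end{equation}
with $m=0$ on the side $e_L+e_R=D$ and $q=0$ on the other three sides. For $K\le0$ the side $e_L-e_R=\delta$ is absent, and the region is a half-strip.

By Eqs.~(\ref{EQ:Sigma}) and (\ref{EQ:d}), $e_L$ is constant on an arc L and $e_R$ is constant on an arc R. We call this constant the \emph{label} of the arc. For $0\le e\le D-\rho$ we name two states with $q=0$:
\begin{itemize}
\item the \emph{apocenter} with label $e$ has $s=e+\rho$ and $(e_L,e_R)=(e,|e-\delta|)$;
\item the \emph{pericenter} with label $e$ has $s=D-\rho-e$ and $(e_L,e_R)=(|e-\delta|,e)$.
\end{itemize}
For $K\le0$ the apocenter is to be read as $(e,\delta-e)$, which makes no difference on optimal trajectories. Every state with $q=0$ is of at least one of these two kinds.

A \emph{leg} is a trajectory on which $q$ has finitely many zeros and does not change sign. It is \emph{outgoing} if $q\ge0$ and \emph{incoming} if $q\le0$. Legs and arcs of zero duration are allowed.

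\begin{lemma}\label{LE:leg}
Let $p$ and $\tilde p$ be states with $q,\tilde q\ge0$. An outgoing leg from $p$ to $\tilde p$ exists if and only if $\tilde e_L\ge e_L$ and $\tilde e_R\le e_R$. The fastest one is unique. It consists of an arc R with label $e_R$, a segment with $m=0$ if $e_R+\tilde e_L>D$, and an arc L with label $\tilde e_L$. If there is no segment, it lasts at most $\pi/\omega$. The same holds for incoming legs with L and R interchanged.
\end{lemma}
\pf The functions $\kappa A\pm m$ do not decrease on an outgoing leg, which gives the necessity of the conditions. Along the leg, $m$ is a $\kappa$-Lipschitz function of $A$, so
\[
m\ge m_*(A):=\max\{0,\ m(p)-\kappa(A-A(p)),\ m(\tilde p)-\kappa(A(\tilde p)-A)\}.
\]
The duration $\int(2A-KA^2-m^2)^{-1/2}dA$ is strictly increasing in $m$.

Under the stated conditions, the graph of $m_*$ is the broken line described in the lemma. Along it $e_L-e_R$ increases strictly, while $e_L+e_R$ increases, possibly stays at $D$, and then decreases. So $q\neq0$ except possibly at the ends. On each piece, $q^2$ is a polynomial in $A$ of degree at most two with simple zeros. Hence the line is traversed by a trajectory in finite time, and this is the unique fastest leg.

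If there is no segment, then $\ddot q=-\omega^2q$ on both arcs, and $\dot q$ jumps by $-2\kappa m\le0$ between them. Suppose that $[t_1,t_1+\pi/\omega]$ lies in the interior of the leg. Integrating $\ddot q+\omega^2q\le0$ against $\sin\omega(t-t_1)$ gives $q(t_1)+q(t_1+\pi/\omega)\le0$, a contradiction. Incoming legs follow by time reversal. $\square$

\medskip
Let $\sigma_0$ and $\sigma_f$ be the signs of $q$ at $p_0$ and $p_f$. Where $q=0$, we fix any sign permitted by the following rule: $\sigma_0=+1$ and $\sigma_f=-1$ are permitted at a pericenter, and $\sigma_0=-1$ and $\sigma_f=+1$ at an apocenter. The boundary data are then
\[
(a,a')=\begin{cases}(e_R,e_L)(p_0),&\sigma_0=+1,\\ (e_L,e_R)(p_0),&\sigma_0=-1,\end{cases}
\qquad
(b,b')=\begin{cases}(e_L,e_R)(p_f),&\sigma_f=+1,\\ (e_R,e_L)(p_f),&\sigma_f=-1.\end{cases}
\]
Time reversal exchanges the two pairs. A coordinate equals $D-\rho$ only at a corner of the rectangle, where the other coordinate is $\rho$. So the sign rule gives
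\begin{equation}\label{EQ:pole}
a',b'<D-\rho,\qquad a=D-\rho\Rightarrow a'=\rho,\qquad b=D-\rho\Rightarrow b'=\rho .
\end{equation}

\begin{definition}
Let $k\ge1$ with $(-1)^{k-1}=\sigma_0\sigma_f$. A \emph{chain} with $k$ legs is a sequence $e_0,\dots,e_k$ in $[0,D-\rho]$ such that
\[
e_0=a,\quad e_1\ge a',\quad e_{k-1}\ge b',\quad e_k=b,
\]
\[
|e_i-e_{i+1}|\le\delta\le e_i+e_{i+1}\qquad(0\le i<k).
\]
For $1\le i\le k-1$, its \emph{node} $i$ is the apocenter with label $e_i$ if $(-1)^{i-1}\sigma_0=1$, and the pericenter with label $e_i$ otherwise.
\end{definition}

Let $k^*$ be the least $k\ge1$ such that $(-1)^{k-1}=\sigma_0\sigma_f$ and
\begin{equation}\label{EQ:k}
(k-1)\,\delta\ \ge\ \max\{a'-b,\ b'-a\}.
\end{equation}

\begin{lemma}\label{LE:chain}
The following statements hold.
\begin{description}
\item (1) Every chain defines a trajectory from $p_0$ through its nodes to $p_f$. Its $i$th leg consists of an arc with label $e_{i-1}$, a segment if $e_{i-1}+e_i>D$, and an arc with label $e_i$.
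\item (2) For $k$ of the right parity, a chain with $k$ legs exists if and only if Eq.~(\ref{EQ:k}) holds. In particular, an optimal trajectory exists.
\item (3) Every optimal trajectory is defined by a chain whose legs $2,\dots,k-1$ have positive duration, that is, with $e_i+e_{i+1}>\delta$ for $1\le i\le k-2$.
\end{description}
\end{lemma}
\pf (1) The inequalities between $e_i$ and $e_{i+1}$ are equivalent to $e_i\ge|e_{i+1}-\delta|$ and $e_{i+1}\ge|e_i-\delta|$. Together with $e_1\ge a'$ and $e_{k-1}\ge b'$, they give the conditions of Lemma \ref{LE:leg}. Take the fastest leg each time.

(2) A chain satisfies $a'\le e_1\le b+(k-1)\delta$, and symmetrically $b'\le a+(k-1)\delta$. Conversely, if Eq.~(\ref{EQ:k}) holds, then $e_i=\min\{a+i\delta,\ b+(k-i)\delta,\ D-\rho\}$ is a chain. Indeed, the end conditions follow from Eqs.~(\ref{EQ:rect}) and (\ref{EQ:k}), the interior terms are at least $\delta$, and for $k=1$ we have $a+b\ge a+a'\ge\delta$.

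(3) Cut the trajectory where $q$ changes sign, using Lemma \ref{LE:finite}. Add a leg of zero duration at either end if this is needed to match $\sigma_0$ or $\sigma_f$. Where an outgoing leg is followed by an incoming one, $q=0$. This point is not on the side $e_R-e_L=\delta$, since $e_R-e_L$ decreases strictly while $q>0$ and increases strictly while $q<0$. So it is an apocenter. Likewise the other cuts are pericenters.

By Lemma \ref{LE:leg} and Eq.~(\ref{EQ:rect}) the labels form a chain, and by optimality each leg is the fastest one. Two consecutive nodes coincide exactly when their labels add up to $\delta$. $\square$

\medskip
We call a chain as in (3) \emph{optimal}.

\begin{lemma}\label{LE:loop}
In an optimal chain, if $0\le i\le k-3$ and $e_{i+2}\le e_i$, then $e_{i+3}<e_{i+1}$.
\end{lemma}
\pf Suppose that $e_{i+3}\ge e_{i+1}$, and that legs $i+1$ and $i+3$ are outgoing. (Otherwise interchange the coordinates.) Leg $i+1$ contains the points
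\[
(e_{i+1},y),\qquad |e_{i+1}-\delta|\le y\le\min\{e_i,D-e_{i+1}\},
\]
and leg $i+3$ contains the points
\[
(x,\min\{e_{i+2},D-x\}),\qquad |e_{i+2}-\delta|\le x\le e_{i+3}.
\]
Both legs thus pass through $(e_{i+1},\min\{e_{i+2},D-e_{i+1}\})$ with $q\ge0$. The loop between the two visits contains leg $i+2$, so deleting it saves time. $\square$

\medskip
For $0\le e<\rho$ and $0\le e'\le D-\rho$, define the positive function
\[
f(e,e')=\frac{\sn^2\rho-\sn^2e}{\cs e\,\bigl(h(D-e')-h(e)\bigr)} .
\]
At a node with $e_i<\rho$, put $F_i=f(e_i,e_{i-1})+f(e_i,e_{i+1})$.

\begin{definition}
Node $i$ is \emph{pinned} if $i=1$ and $e_1=a'$, or if $i=k-1$ and $e_{k-1}=b'$. It is \emph{balanced} if $e_i<\rho$ and $F_i=1$; for $K\le0$ we also require it to be an apocenter.
\end{definition}

In the plane, the equation $F_i=1$ expresses the collinearity of two switching points with $O$, found in \cite{Balluchi,Chen}.

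\begin{lemma}\label{LE:node}
In an optimal chain, $F_i\le1$ at every node with $e_i<\rho$. Every node that is not pinned is balanced, and the arc through it has angle at least $\pi$.
\end{lemma}
\pf If $e_i=0$, both neighbors equal $\delta$. Lemma \ref{LE:chain}(3) then gives $k=2$, whence $a'=b'=0$ and $p_0=p_f$. So $e_i>0$.

Let $d$ be the distance from $O$ to the center of the arc with label $e_i$. Upper signs refer to an apocenter ($d=e_i$) and lower signs to a pericenter ($d=D-e_i$). Put $U=\pm\cs d\sn\rho$ and $V=\sn d\cs\rho>0$. At the angle $\psi$ from the node along this arc,
\begin{equation}\label{EQ:arc}
A=h(d)+h(\rho)\cs d\pm\sn d\sn\rho\cos\psi,\qquad m=U+V\cos\psi .
\end{equation}
Here $U+V\ge0$, and $U-V=\pm\sn(\rho\mp d)$ has the sign of $\rho-e_i$. For $j=i\pm1$, let $\psi_j\in[0,\pi]$ be the angle of the part of the arc on the side of $e_j$, and let $m_j$ be the value of $m$ at its far end.

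With the other labels fixed, $e_i$ ranges over an interval $J$, and the total time $t_f$ depends continuously on it. In the interior of $J$ we have $q\ne0$ at both ends of the arc. The integrand of $\int|dA/q|$ is continuous across these ends, so their displacement does not contribute to the derivative of $t_f$. Differentiating Eq.~(\ref{EQ:arc}) at fixed $A$ gives
\begin{equation}\label{EQ:der}
\frac{\partial t_f}{\partial e_i}=\frac{G(\psi_{i-1})+G(\psi_{i+1})}{\sn d},\qquad G(\psi)=\frac{V+U\cos\psi}{\sin\psi}.
\end{equation}
If $e_i>\rho$, then $|U|\le V$ and this derivative is positive. If $e_i<\rho$, then $U>V$ and the adjacent legs have no segment. Put
\[
\nu(\psi)=\frac{V+U\cos\psi}{U+V\cos\psi}\in[\cos\psi,1],\qquad \nu(0)=1,\quad\nu(\pi)=-1 .
\]
We have $V\nu=U-(U^2-V^2)/m$ and $U^2-V^2=\sn^2\rho-\sn^2e_i$, and Eq.~(\ref{EQ:d}) gives $2m_j\sn\rho=h(D-e_j)-h(e_i)$. Therefore
\begin{equation}\label{EQ:nu}
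\nu(\psi_{i-1})+\nu(\psi_{i+1})=\frac{2U}{V}\,(1-F_i).
\end{equation}
Since $\nu=G/\sqrt{G^2+U^2-V^2}$ is an odd increasing function of $G$, the derivative in Eq.~(\ref{EQ:der}) has the sign of $1-F_i$.

Let $e_i<\rho$. If $e_i<\max J$, optimality gives $F_i\le1$. Otherwise $e_i=e_j+\delta$ for a neighbor $j$. Then $\psi_j=0$, and $F_i\le1$ follows from Eq.~(\ref{EQ:nu}).

Now let the node be unpinned. Then $e_i+e_j>\delta$ for both neighbors, by Lemma \ref{LE:chain}(3) and because $a+a'\ge\delta$ and $b+b'\ge\delta$. So there are two cases.

(i) $e_i>\min J$. We cannot have $e_i>\rho$, where the derivative is positive. Nor can $e_i=\rho$: both neighbors would be less than $\rho+\delta=D-\rho$, so that $F_i\to0$ as $e_i\uparrow\rho$, and the derivative would be positive just below $\rho$. Hence $e_i<\rho$, and optimality gives $F_i\ge1$.

(ii) $e_i=e_j-\delta$ for a neighbor $j$. Then $e_i\le\rho$, with equality only if $e_j=D-\rho$. We now know that all unpinned nodes have labels at most $\rho$, so by Eq.~(\ref{EQ:pole}) no node has label $D-\rho$. Equality would thus force $j\in\{0,k\}$, and node $i$ would be pinned by Eq.~(\ref{EQ:pole}). Hence $e_i<\rho$. Moreover $\psi_j=\pi$, and Eq.~(\ref{EQ:nu}) gives $F_i\ge1$.

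In both cases the node is balanced; for $K\le0$ it is an apocenter by the choice of $D$. Finally, $\nu(\psi)\ge\cos\psi$ and Eq.~(\ref{EQ:nu}) give $\cos\psi_{i-1}+\cos\psi_{i+1}\le0$, that is, $\psi_{i-1}+\psi_{i+1}\ge\pi$. $\square$

\begin{lemma}\label{LE:fewest}
Every optimal chain has exactly $k^*$ legs.
\end{lemma}
\pf Suppose not. Among all counterexamples, for all end states and permitted signs, take an optimal chain $e$ with the least number $k$ of legs. Write $j=k^*$, so that $k\ge j+2$.

\emph{Step 1: nodes $1$ and $k-1$ are not both pinned.} Assume that they are. If $k=3$, then $j=1$, so $e_2=b'\le a=e_0$ and $e_1=a'\le b=e_3$. This contradicts Lemma \ref{LE:loop}.

If $k\ge4$, we may assume $a'\ge b'$ by time reversal. The part of the trajectory after node $1$ is optimal. It has $k-1$ legs and initial data $(a',|a'-\delta|)$. Now
\[
b'-a'\le0,\qquad \delta-a'-b\le\delta-b'-b\le0,\qquad a'-\delta-b\le(j-2)\delta\le(k-4)\delta .
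\]
So Eq.~(\ref{EQ:k}) holds for these data with $k-3$ legs, and this part is a smaller counterexample.

\emph{Step 2: every chain with $j$ legs has a segment.} By Step 1, at least $k-2\ge j$ nodes of $e$ are unpinned. By Lemma \ref{LE:node}, their arcs last at least $j\pi/\omega$ in total. Since $e_1>a'$ or $e_{k-1}>b'$, further time is spent before or after these arcs. So the optimal time exceeds $j\pi/\omega$, and the claim follows from Lemma \ref{LE:leg}.

\emph{Step 3: some chain $x$ with $j$ legs has $x_i\le\rho$ at all unpinned nodes.} First, every chain $x$ with $j$ legs has $x_i+x_{i+1}>\delta$ for $1\le i\le j-2$. Indeed, equality would give $x_i\le x_{i+2}$ and $x_{i+1}\le x_{i-1}$. Then $a'\le b+(j-3)\delta$ and $b'\le a+(j-3)\delta$, against the minimality of $j$.

Take any such chain. Let $c_i$ be the largest of $\rho$, of $a'$ if $i=1$, and of $b'$ if $i=j-1$. Move each node label linearly from $x_i$ to $\min\{x_i,c_i\}$. As $\rho\le c_i\le\rho+\delta$ and $a,b\le\rho+\delta$, the bounds $|x_i-x_{i+1}|\le\delta$ persist. So do the end conditions, and with them the lower bounds on the first and last sums. By the preceding paragraph no other sum can reach $\delta$. The result is the required chain.

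\emph{Step 4.} By Step 2, this chain has $x_l+x_{l+1}>D$ for some $l$. Both labels exceed $\rho$, so each is an end label or is pinned. Put $l'=j-1-l$. As $a+a'\le D$ and $b+b'\le D$, we must have
\[
(l,x_l)\in\{(0,a),(1,a')\},\qquad (l',x_{l+1})\in\{(0,b),(1,b')\}.
\]
In particular $e_l\ge x_l>\rho$. Note that $k\ge l+l'+3$.

If node $l+2$ of $e$ is unpinned, then $e_{l+2}<\rho<e_l$. If it is pinned, then $l+2=k-1$ and $l'=0$, so $e_{l+2}=b'\le x_{j-1}=x_l\le e_l$. In either case, repeated use of Lemma \ref{LE:loop} gives $e_{i+2}<e_i$ for $l<i\le k-2$. But the same reasoning from the other end gives $e_{k-l'-2}\le e_{k-l'}$, and $k-l'-2>l$. This is a contradiction. $\square$

\medskip
A \emph{candidate} is a chain with $k^*$ legs in which every node is pinned or balanced.

\begin{theorem}\label{TH:main}
For all $K$, $n$, $\rho$, $r$ and $\chi$ as in Section 2, and every initial configuration with $p_0\ne p_f$, the following statements hold.
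\begin{description}
\item (1) There are at most four candidates: at most one for each choice of which of the equalities $e_1=a'$ and $e_{k^*-1}=b'$ hold.
\item (2) One candidate is the largest in every coordinate. It defines the unique optimal trajectory.
\item (3) The solution paths of the OCP are the paths that follow this trajectory. They are concatenations of its arcs and segments. They differ only by isometries applied to the remainder of the path at an instant when $m=0$, fixing $O$ and the configuration at that instant.
\end{description}
\end{theorem}
\pf We first prove a comparison principle. Let $x$ and $e$ be chains with $k^*$ legs, and let $I=\{i:x_i>e_i\}$. Suppose that, at every $i\in I$, $x$ is balanced and $F_i(e)\le1$. We claim that $I$ is empty.

The function $f(e,e')$ is increasing in $e'$. With $z=h(e)$, we also have
\[
\frac{\partial\log f}{\partial z}=\frac{(f-1)\cs^2e-\cs^2\rho}{\cs e\,(\sn^2\rho-\sn^2e)} .
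\]
So once $f\le1$, it decreases strictly as $e$ increases.

Suppose that $I\ne\emptyset$, and choose $i\in I$ to maximize $\cs e_i/\cs x_i$. Let $j=i\pm1$. If $j\notin I$, then
\[
f(x_i,x_j)\le f(x_i,e_j)<f(e_i,e_j).
\]
If $j\in I$, two adjacent nodes are balanced, so $K=1$ and
\[
f(e,e')=\frac{1-\cos^2\rho/\cos^2e}{1+\cos e'/\cos e}.
\]
Here $\cos e_i>\cos x_i$, and $\cos e_j/\cos e_i\le\cos x_j/\cos x_i$ by the choice of $i$. So again $f(x_i,x_j)<f(e_i,e_j)$. Summing over $j$ gives $1=F_i(x)<F_i(e)\le1$, which proves the claim.

Applying the claim in both directions to two candidates with the same equalities proves (1). Next let $e$ be an optimal chain, which exists by Lemma \ref{LE:chain}. It is a candidate by Lemmas \ref{LE:node} and \ref{LE:fewest}. If $x$ is any candidate and $x_i>e_i$, then $x$ is not pinned at $i$, so it is balanced there. Hence $e_i<\rho$, and $F_i(e)\le1$ by Lemma \ref{LE:node}. The claim gives $x\le e$, which proves (2).

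The first assertion of (3) follows from Lemma \ref{LE:reduce}. On a segment $m=0$, so the path is a radial geodesic. No node has label $D-\rho$, so Eq.~(\ref{EQ:arc}) shows that $m>0$ in the interior of every arc. Wherever $m>0$ we have $|u|=\kappa$, and Eq.~(\ref{EQ:u}) forces $\nabla_TT=-uW/m$. By uniqueness for this equation, the path coincides there with the realization of Lemma \ref{LE:reduce}. The only freedom is the choice of the surface when $m$ leaves $0$. $\square$

\medskip
For $n=2$, the realization of Lemma \ref{LE:reduce} keeps $O$ on one side. It is therefore also shortest when the sense of arrival is prescribed to agree with the initial sense of rotation about $O$.

\section{Analytical solution for each candidate}

Once it is decided which nodes are pinned, the unknown labels of a candidate belong to consecutive balanced nodes between two known labels. The formulas below give at most one sequence for each decision, and it is kept if it is a candidate. The lengths of the pieces then follow from Eqs.~(\ref{EQ:d}) and (\ref{EQ:arc}).

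\subsection{Analytical solution for one balanced node}

For $K\le0$ there is at most one unknown label, since adjacent nodes are not both apocenters. Let $d$ be the distance from $O$ to the center of its arc, and let $d_\pm$ be those of the adjacent arcs. With $z=h(d)$ and $z_\pm=h(d_\pm)$, the equation $F_i=1$ reads
\begin{equation}\label{EQ:cubic}
(z_-+z_+-2z)(\sn^2\rho-2z+Kz^2)=(1-Kz)(z_--z)(z_+-z).
\end{equation}
By the monotonicity of $f$ shown above, it has at most one root in $[0,h(\rho))$. The equation is cubic for $K\ne0$. For $K=0$ it is quadratic, and with $\Sigma=d_-^2+d_+^2$ we obtain
\begin{equation}\label{EQ:quad}
d^2=\frac16\Bigl(\Sigma+4\rho^2-\sqrt{(\Sigma+4\rho^2)^2-24\rho^2\Sigma+12d_-^2d_+^2}\Bigr).
\end{equation}
The other root is at least $\rho^2$, because $d_\pm\ge\rho$.

\subsection{Analytical solution on the sphere}

For $K=1$, any number of balanced nodes is governed by a single parameter. This reflects the known fact that the interior arcs of an extremal have equal lengths \cite{BC,Kumar25}.

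\begin{lemma}\label{LE:run}
Let $K=1$ and $\ell\ge2$. Let $y_0,\dots,y_\ell$ be the cosines of consecutive labels of a chain, of which the $\ell-1$ inner ones belong to balanced nodes.
\begin{description}
\item (1) There are $\beta\in[\delta/2,\pi/2)$ and $\theta_i=\theta_0+2i\beta$ such that
\[
y_i=\frac{\cos\rho}{\sin\beta}\cos\theta_i\quad(0\le i\le\ell),\qquad |\theta_i|<\frac\pi2-\beta\le\rho\quad(0<i<\ell).
\]
If two consecutive labels among these differ by $\delta$, then $\beta=\delta/2$.
\item (2) Assume $y_\ell\le y_0$, reversing the order if necessary, and put $\tau(\beta)=\arccos(y_\ell\sin\beta/\cos\rho)$. Then $\theta_\ell=\tau(\beta)\ge\ell\beta$ and
\begin{equation}\label{EQ:beta}
\frac{\cos\rho}{\sin\beta}\cos\bigl(\tau(\beta)-2\ell\beta\bigr)=y_0 .
\end{equation}
The set of $\beta\in[\delta/2,\pi/2)$ for which $\tau(\beta)$ is defined and at least $\ell\beta$ is an interval. On it the left side of Eq.~(\ref{EQ:beta}) is strictly decreasing.
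\end{description}
\end{lemma}
The proof is a computation and is given in the appendix.

\subsection{The number of pieces}

\begin{theorem}\label{TH:count}
The following statements hold in every dimension $n\ge2$.
\begin{description}
\item (1) If $K\le0$, or if $K=1$ and $\rho\le\pi/3$, every solution path is of type CSC or CCC or a substring thereof. For tangential arrival its type is in $\mathcal F$.
\item (2) If $K=1$, every solution path has at most $2+\lceil\rho/(\pi-2\rho)\rceil$ pieces. For $\rho>\pi/3$ this bound is attained with $r=\rho$ and tangential arrival, so $\mathcal F$ is not sufficient.
\item (3) Let $K=1$, $\rho\le r\le\pi/2$ and $\chi=\pi/2$. Solution paths with more than three pieces occur if and only if $r<4\rho-\pi$. In that case the largest number of pieces, over all initial configurations, is exactly $1+\lceil(\pi-r)/(\pi-2\rho)\rceil$.
\end{description}
\end{theorem}
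\pf Let $v$ be the number of unpinned nodes of the optimal chain. These nodes are consecutive. If $e_1=a'$, the first leg consists only of the arc with label $e_1$, and similarly at the other end. So for $v=0$ the path is a substring of CSC. For $v\ge1$ it has at most $v+2$ arcs and no segment, because a segment needs two consecutive labels above $\rho$. For $K\le0$ we have $v\le1$.

Let $K=1$ and $v\ge2$, and apply Lemma \ref{LE:run}(1) with $\ell=v+1$. All $|\theta_i|$ are less than $\pi$, and the labels increase with $|\theta_i|$. If $\theta_i\le0\le\theta_{i+1}$ for some $1\le i<v$, then $|\theta_{i+1}|\le|\theta_{i-1}|$ and $|\theta_i|\le|\theta_{i+2}|$, against Lemma \ref{LE:loop}. So $\theta_1,\dots,\theta_v$ have the same sign, and
\begin{equation}\label{EQ:v}
(v-1)\delta\le2(v-1)\beta<\rho .
\end{equation}
This gives the bound in (2), and it is impossible if $\rho\le\pi/3$. A tangential path cannot end with a segment, since $m=\sn r>0$ at its end. This proves (1).

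For (3), note that $p_f$ is both the apocenter with label $r-\rho$ and the pericenter with label $\delta-(r-\rho)\ge r-\rho$. Take for $\sigma_f$ the sign of $q$ just before arrival. Then the last node differs from $p_f$, so it is not pinned by $b'$. If $v\ge2$, we therefore have $y_\ell=\cos b$, where $b\le\delta-(r-\rho)$, and $\delta<\pi/2$ by Eq.~(\ref{EQ:v}). As $\sin\beta\ge\cos\rho$, it follows that $|\theta_\ell|\le b$. Hence
\[
-\rho<\theta_1=\theta_\ell-2v\beta\le\delta-(r-\rho)-v\delta ,
\]
that is, $v\delta<\pi-r$. This gives the upper bound in (3), and shows that $v\ge2$ requires $r<4\rho-\pi$.

Conversely, let $r<4\rho-\pi$, so that $j=\lceil(\pi-r)/\delta\rceil\ge3$. Take $\sigma_f=-1$, so that $b'=r-\rho$ and $b=\delta-b'$. Choose $a$ with
\[
b'+(j-1)\delta<a<\pi-\rho,\qquad a\pm b\notin\delta\mathbb Z .
\]
Start at the pericenter with label $a$ and $\sigma_0=+1$ if $j$ is even, and at the apocenter with label $a$ and $\sigma_0=-1$ if $j$ is odd. Then $a'=a-\delta<\rho$, and Eq.~(\ref{EQ:k}) reads $k\delta\ge a-b$. Since $(j-2)\delta<a-b<j\delta$, we get $k^*=j$.

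In the optimal chain $e_{j-1}\ge a-(j-1)\delta>b'$, so the last node is unpinned. Suppose that the first node is pinned. Then $e_1=e_0-\delta$, so $\psi_0=\pi$, and Eq.~(\ref{EQ:nu}) and Lemma \ref{LE:node} show that it is balanced as well. Lemma \ref{LE:run}(1) then applies to the whole chain with $\beta=\delta/2$. It gives $e_i=|\theta_0+i\delta|$, which contradicts the choice of $a$.

So no node is pinned. The path has $j+1$ arcs of positive length, and they turn in alternate directions because $m>0$ between them. This proves (3). The case $r=\rho$ completes (2). $\square$

\section{Numerical examples}

\subsection{Case A}

We take Case A of \cite{Chen}: $K=0$, $\rho=r=1$, tangential arrival, and initial position $(-0.2,-0.5)$ with heading $\pi/2$. Initially $d_L=\sqrt{0.89}$, $d_R=1.3$ and $\sigma_0=-1$. At the target $d_L=0$ and $d_R=2$, and we choose $\sigma_f=-1$. Eq.~(\ref{EQ:k}) gives $k^*=3$.

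Node $1$ is a pericenter, so it is pinned. Pinning node $2$ does not give a chain. Thus there is a single candidate, and Eq.~(\ref{EQ:quad}) with $d_-=1.3$ and $d_+=2$ gives $d\approx0.7625$. The unique shortest path is of type CCC, with arcs of about $0.583$, $4.580$ and $0.384$ radians.

\subsection{Case B}

On $\mathbb S^2$, let $\rho=75^\circ$, so that $\delta=30^\circ$. The target is the equator, to be reached tangentially. The vehicle starts $10^\circ$ from the pole $O$, heading along its parallel. With $\sigma_0=\sigma_f=+1$ we have $a=95^\circ$, $a'=65^\circ$ and $b=b'=15^\circ$, so $k^*=3$.

Eq.~(\ref{EQ:beta}) gives $\beta\approx15.533^\circ$ and the chain
\[
(e_0,e_1,e_2,e_3)\approx(95^\circ,\ 65.04^\circ,\ 35.89^\circ,\ 15^\circ).
\]
Both nodes are balanced, so the comparison principle in the proof of Theorem \ref{TH:main} shows that this is the largest candidate. The shortest path is of type CCCC, which is not in $\mathcal F$.

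\section{Conclusions}

The shortest Dubins path to a sphere, with a prescribed arrival angle and a free sense of rotation, has been determined in $\mathbb R^n$, $\mathbb S^n$ and $\mathbb H^n$ for every turning radius. It has the least possible number of legs, it is unique up to symmetry, and it is the largest of at most four candidates. Three pieces suffice except on the unit sphere with $\rho>\pi/3$, where the sharp bound is $2+\lceil\rho/(\pi-2\rho)\rceil$. Two related problems are not covered: arrival in a prescribed sense opposite to the initial one, and curvature bounds $\kappa\le1$ in $\mathbb H^n$, for which there is no turning circle.

\section*{Appendix: Proof of Lemma \ref{LE:run}}

(1) Put $c=\cos\rho=\sin(\delta/2)$. For $0<i<\ell$ we have $y_i>c$ and $\mu_\pm:=y_i+y_{i\pm1}>0$. The equation $F_i=1$ reads $(y_i^2-c^2)(\mu_-+\mu_+)=y_i\mu_-\mu_+$. Hence
\[
c^2+y_iy_{i\pm1}=y_i\mu_\pm-(y_i^2-c^2)=\frac{y_i\mu_\pm^2}{\mu_-+\mu_+}.
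\]
So the positive number
\[
B=\frac{(y_i+y_{i+1})^2}{c^2+y_iy_{i+1}}
\]
is the same for all $0\le i<\ell$, and $y_{i-1}+y_{i+1}=(B-2)y_i$.

Two consecutive labels $e,e'$ here satisfy $|e-e'|\le\delta\le e+e'<\pi$. Their cosines $y,y'$ therefore satisfy $(\cos\delta-yy')^2\le(1-y^2)(1-y'^2)$, with equality if $|e-e'|=\delta$. This rearranges to $B\le4\cos^2(\delta/2)$. Write $B=4\cos^2\beta$ with $\delta/2\le\beta<\pi/2$. The recurrence gives $y_i=Y\cos(\theta_0+2i\beta)$ with $Y>0$, where
\[
Y^2\sin^22\beta=y_i^2+y_{i+1}^2-2y_iy_{i+1}\cos2\beta=Bc^2 .
\]
Thus $Y=c/\sin\beta$. For $0<i<\ell$, the inequality $y_i>c$ means $\cos\theta_i>\sin\beta$. Choose $|\theta_1|<\pi/2-\beta$. As the step $2\beta$ is less than $\pi$, the same bound follows for the other inner indices.

(2) By (1), $|\theta_0|$ and $|\theta_\ell|$ are less than $\pi/2+\beta$, so $y_\ell>-c$. From $y_\ell\le y_0$ and $\theta_\ell>\theta_0$ we get $\theta_\ell\ge|\theta_0|$. Hence $\theta_\ell=\tau(\beta)\ge\ell\beta$, and Eq.~(\ref{EQ:beta}) holds.

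Now let $\beta$ vary over the interval on which $y_\ell\sin\beta<c$. Since $y_\ell>-c$, we have $\tau<\pi/2+\beta$ and so $\cot\tau>-\tan\beta$. Thus $\tau'=-\cot\beta\cot\tau<1$, and the set $\{\tau\ge\ell\beta\}$ is an interval. On it $\theta:=\tau-2\ell\beta\ge-\tau$, and the left side of Eq.~(\ref{EQ:beta}) has derivative
\[
-\frac{c\cot\beta}{\sin\beta}\Bigl[\cos\theta-(\cot\tau+2\ell\tan\beta)\sin\theta\Bigr].
\]
It remains to show that the bracket is positive. For $\theta=0$ it equals $1$. For $\theta<0$ it equals $(\cot|\theta|+\cot\tau+2\ell\tan\beta)\sin|\theta|$, and both cotangents exceed $-\tan\beta$. For $\theta>0$ it equals $(\cot\theta-\cot\tau-2\ell\tan\beta)\sin\theta$. In this case, sum the inequalities
\[
\cot x-\cot(x+2\beta)=\frac{\sin2\beta}{\sin^2(x+\beta)-\sin^2\beta}\ge2\tan\beta
\]
over $x=\theta+2i\beta$, $0\le i<\ell$. At most one of them is an equality, and $\ell\ge2$. So $\cot\theta-\cot\tau>2\ell\tan\beta$. $\square$

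\end{document}
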